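# Spectral filtering and the optimal covariance discriminative power of kernel clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the columns of a $p\times n$ matrix $X$ be drawn from a mixture of centred Gaussian laws with close covariances, with $n/p=c_0$. Kammoun and Couillet found the threshold above which the entrywise square of $X^TX$ has eigenvectors correlated with the classes. We determine all isolated eigenvalues, and their eigenvectors, for the entrywise square of $f(X^TX)$, where $f$ is any Lipschitz function acting on the spectrum. For two balanced classes whose covariances differ in a generic direction, we identify the best $f$. We then prove that no estimator based on $X^TX$ can cluster at or below the resulting threshold. This threshold is strictly lower than the unfiltered one unless the average covariance is asymptotically scalar, and the ratio of the two is unbounded.

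**MSC2020 subject classifications:** Primary 60B20; secondary 62H30.

**Keywords and phrases:** Kernel random matrices, clustering, information-theoretic threshold, nonlinear shrinkage.

## 1. Introduction

**Motivation.** Consider independent observations $x_1,\dots,x_n\in\mathbb R^p$, those of class $a$ having law $\mathcal N(0,C_a/p)$. Kammoun and Couillet [12] studied clustering with the matrix
$$\tilde\Phi=\sqrt p\,\big\{(x_i^Tx_j)^2\delta_{i\ne j}\big\}_{i,j=1}^n$$
in the critical regime $\operatorname{tr}(C_a-C_b)^2\asymp\sqrt p$. They proved a semicircle law, confined the outliers, and obtained a threshold above which informative eigenvectors appear.

This threshold deteriorates as the spectrum of the average covariance spreads out. Whitening would remove the effect, but the covariance cannot be estimated consistently when $n\asymp p$. We determine how much of the loss can be recovered. The method is to apply a function $f$ to the eigenvalues of the Gram matrix before squaring its entries.

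**Contributions and summary of the obtained results.**

- For every Lipschitz filter $f$ and any number of classes, we count and locate the outliers and describe their eigenvectors (Theorems 1 and 2). The case $f(x)=x$ sharpens Theorems 4–6 of [12].
- For two balanced classes in generic position, we compute the discriminative power of every filter (Theorem 3).
- In the same model, we show that filtered kernels reach the information-theoretic threshold (Theorem 4).
- We give the optimal power in closed form (Corollary 1). Whatever the average covariance, it is at least $\frac{c_0}{3}\big(1-(1-c_0^{-1})_+^3\big)$ times the power in the isotropic case, and this constant is sharp. For $\tilde\Phi$ the corresponding infimum is zero.

**Related works.** Kernels that are entrywise functions of $x_i^Tx_j$ or of $\|x_i-x_j\|$ are studied in [5, 10, 13] for isotropic data and in [7, 12, 15] for mixtures. Fan and Montanari [10] found the two non-informative spikes in the isotropic case. Quadratic informative spikes of conjugate kernels are analysed in [8]. In our kernels each entry depends on the whole sample, so these results do not apply.

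Speicher and Wendel [19] obtained the limiting spectral distribution of entrywise functions of orthogonally invariant matrices; see also [21]. Here we need outliers and eigenvectors, under invariance within classes only. Whitening has been used to cluster by means in [4, 9]. Our optimal filter is the precision shrinkage of Ledoit and Péché [14], whose role in this problem appears to be new.

Section 5 uses the matrix carré du champ on the orthogonal group, which Huang and Tropp [11] used for concentration inequalities. The finite-rank step follows [3]. The lower bound ends with a second moment argument of the kind used in [2].

*Notations:* We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the Hadamard product and $\tau$ for the trace divided by the dimension. The matrix $\check A$ is $A$ with its diagonal set to zero, and $\operatorname{diag}A$ is the vector of its diagonal entries. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $\{|\xi|\le n^\epsilon\zeta\}$ is overwhelming for every $\epsilon>0$. Matrix error terms are in operator norm.

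## 2. Assumptions and main results

There are $c$ classes, of sizes $n_a$ and indicator vectors $j_a$. Let $P_a$ be the diagonal projection on class $a$. Set
$$X=[x_1,\dots,x_n],\quad S=X^TX,\quad U=\Big[\tfrac{j_1}{\sqrt{n_1}},\dots,\tfrac{j_c}{\sqrt{n_c}}\Big],\quad \Pi=I-UU^T,$$
and $C^\circ=\sum_a\frac{n_a}{n}C_a$, $C_a^\circ=C_a-C^\circ$.

**Assumption 1.** As $p\to\infty$:

1. $n/p=c_0$ and $n_a/n=c_a$ are positive constants.
2. $\|C_a\|=O(1)$ and $\operatorname{tr}(C_a^\circ)^2=O(p^{1-\epsilon_0})$ for some $\epsilon_0\in(0,1)$.
3. $f:\mathbb R\to\mathbb R$ is Lipschitz. The variance and the kurtosis of the expected spectral distribution of $f(S)$ converge, to $\sigma^2>0$ and $\kappa+2$ respectively.

Define
$$K_f=\frac{\sqrt{n/2}}{\sigma^2}\Big\{[f(S)]_{ij}^2\,\delta_{i\neq j}\Big\}_{i,j=1}^n,\qquad \Phi_f=K_f-\mathbb EK_f .$$

**Theorem 1.** *Under Assumption 1, almost surely, the spectral distribution of $\Phi_f$ converges to the semicircle law $\mu_{sc}$ on $[-2,2]$. If $\kappa\le1$, then $\|\Phi_f\|\to2$. If $\kappa>1$, the two extreme eigenvalues converge to $\pm(\kappa^{1/2}+\kappa^{-1/2})$, and all others lie within $o(1)$ of $[-2,2]$.*

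The information on the classes is carried by a deterministic $c\times c$ matrix. With $e=(\sqrt{c_1},\dots,\sqrt{c_c})^T$, put
$$\Theta=U^T(\mathbb EK_f)U,\qquad \mathcal T_p=\Theta-\frac{\Theta ee^T\Theta}{e^T\Theta e}.$$

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal T_p\to\mathcal T$. Let $\nu_1,\dots,\nu_r$ be the eigenvalues of $\mathcal T$ of modulus larger than $1$, with multiplicity. Almost surely:*

1. *The largest eigenvalue of $K_f$ is $(1+o(1))\sqrt{n/2}$. There are $r$ further eigenvalues converging to $\nu_k+\nu_k^{-1}$, $1\le k\le r$. All remaining eigenvalues lie within $o(1)$ of $[-2,2]$.*
2. *Let $\hat u_1,\dots,\hat u_r$ be orthonormal eigenvectors for these $r$ eigenvalues, and let $\mathcal P_\nu$ be the spectral projection of $\mathcal T$ at $\nu\in\{\nu_1,\dots,\nu_r\}$. Then*
$$\sum_{k:\nu_k=\nu}U^T\hat u_k\hat u_k^TU\to(1-\nu^{-2})\mathcal P_\nu,\qquad \hat u_k^T\Pi P_a\Pi\hat u_l\to c_a\nu_k^{-2}\delta_{k=l}.$$
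3. *$\|U^Tu\|\to0$ uniformly over the unit eigenvectors $u$ of the remaining eigenvalues.*

**Remark 1** (The unfiltered kernel). Take $f(x)=x$ under the assumptions of [12], with $\omega=\sqrt2\lim\tau((C^\circ)^2)$ and $\Omega^2=2\lim\tau((C^\circ)^4)$. The free cumulants of $S$ are $c_0^{k-1}\tau((C^\circ)^k)+o(1)$, and $\mathbb E(x_i^Tx_j)^2=p^{-2}\operatorname{tr}C_aC_b$ for $i\ne j$ in classes $a,b$. Hence
$$K_f=\frac{\tilde\Phi}{\sqrt{c_0}\,\omega},\qquad\kappa=\frac{c_0\Omega^2}{\omega^2},\qquad \mathcal T_{ab}=\frac{\sqrt{c_0c_ac_b}}{\omega}\lim\frac{\operatorname{tr}C_a^\circ C_b^\circ}{\sqrt p}.$$
Theorem 4 of [12] confines the outliers of the centred matrix to two locations. Theorem 1 shows that each location holds exactly one eigenvalue, as the simulations in [12, Remark 1] suggested. Theorem 2 shows that these two eigenvalues are absent from $\tilde\Phi$, and it removes the restriction $\nu_i\ne\pm\Omega$ of [12, Theorems 5 and 6].

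## 3. Applications: Spectral clustering using the optimal filter

**Assumption 2.** We have $n/p=c_0$, $c=2$, $n_1=n_2$, and
$$C_1=\Sigma^{1/2}(I-\Delta_O)^{-1}\Sigma^{1/2},\quad C_2=\Sigma^{1/2}(I+\Delta_O)^{-1}\Sigma^{1/2},\quad\Delta_O=O\Delta O^T,$$
where $O$ is Haar distributed on $SO(p)$ and:

1. $\Sigma$ is positive definite, $\|\Sigma\|+\|\Sigma^{-1}\|=O(1)$, and the spectral distribution of $\Sigma$ converges to a law $H$ with moments $h_k$;
2. $\Delta$ is symmetric, $\operatorname{tr}\Delta=0$, $\|\Delta\|\to0$ and $p^{-1/2}\operatorname{tr}\Delta^2\to d\in(0,\infty)$.

Write $y=j_1-j_2$ and $\gamma=1/c_0$. The spectral distribution of $S$ has the same limit $\mu$ as for $\Delta=0$. By [17], the Stieltjes transform $s$ of $\mu$ solves
$$z=-\frac1{s(z)}+\int\frac{t\,H(dt)}{1+c_0ts(z)}.\tag{1}$$
By [18], $s$ extends continuously from $\mathbb C^+$ to $\mathbb R\setminus\{0\}$, where $\mu$ has density $\varrho=\Im s/\pi$, and $\mu(\{0\})=(1-\gamma)_+$. On the support of $\mu$, define
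$$\phi(x)=\gamma-1-2x\,\Re s(x)\quad(x\neq0),\qquad\phi(0)=0.$$
By Lemma 3 below, $\phi$ is continuous there. We extend it to a bounded continuous function on $\mathbb R$.

**Theorem 3** (Power of a filter). *Let Assumption 2 hold, and let $f$ be Lipschitz with $\operatorname{Var}_\mu f>0$. Conditionally on almost every realization of the rotations $O$, Theorem 2 applies, and the eigenvalues of $\mathcal T$ are $0$ and*
$$\nu_f=d\sqrt{\frac{c_0}2}\;\frac{c_0\operatorname{Cov}_\mu(f,\phi)^2}{\operatorname{Var}_\mu f}.$$
*If $\nu_f>1$, the second eigenvector $\hat u$ of $K_f$ satisfies $(\hat u^Ty)^2/n\to1-\nu_f^{-2}$ almost surely.*

By Cauchy–Schwarz and the density of Lipschitz functions in $L^2(\mu)$,
$$\nu_*:=\sup_f\nu_f=d\sqrt{c_0/2}\;\mathcal I(H),\qquad \mathcal I(H):=c_0\operatorname{Var}_\mu\phi .$$

**Theorem 4** (Optimal threshold). *Let Assumption 2 hold, with $y$ uniformly distributed among balanced labellings.*

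1. *If $\nu_*>1$, there is a Lipschitz $f$ for which $(\hat u^Ty)^2/n$ has a positive limit. This limit can be made arbitrarily close to $1-\nu_*^{-2}$.*
2. *If $\nu_*\le1$, then $(\hat y^Ty)^2/n\to0$ in probability for every estimator $\hat y=\hat y(S)$ of unit norm. The estimator may be randomized and may depend on $\Sigma$ and $\Delta$.*

**Remark 2.** Part 2 covers all methods based on inner products or distances. If the eigenbasis of $\Sigma$ is unknown and uniformly distributed, it covers every estimator, because the data can then be simulated from $S$.

**Corollary 1.** *The optimal power is given by*
$$\mathcal I(H)=\frac{c_0}{3}\Big(1-(1-\gamma)_+^3+4\pi^2\int x^2\varrho(x)^3dx\Big),\tag{2}$$
*whereas $f(x)=x$ gives $\nu_f=d\sqrt{c_0/2}\;h_1^2/h_2$. We have $\mathcal I(H)>h_1^2/h_2$ unless $H$ is a point mass, in which case both equal $1$. Moreover,*
$$\inf_H\mathcal I(H)=\frac{c_0}3\big(1-(1-\gamma)_+^3\big),\qquad\inf_Hh_1^2/h_2=0 .$$

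For example, when $n=p$, a filtered kernel succeeds for every $H$ as soon as $d>3\sqrt2$. The matrix $\tilde\Phi$ requires $d>\sqrt2\,h_2/h_1^2$.

Optimality is claimed only under Assumption 2. The results of this section are proved in Appendix B.

## 4. Mathematical tools and preliminary results

### 4.1. Mathematical tools

**1. Calculus on $SO(k)$.** Let $E$ range over the matrices $e_re_s^T-e_se_r^T$, $r<s$, built on the canonical basis. Put $\partial_EF(V)=\frac{d}{dt}F(e^{tE}V)|_{t=0}$, $L=\sum_E\partial_E^2$ and $\nabla F\cdot\nabla F'=\sum_E\partial_EF\,\partial_EF'$. Direct computation gives
$$\sum_EEAE=A^T-(\operatorname{tr}A)I,\qquad\sum_EE\operatorname{tr}(EA)=A^T-A.\tag{3}$$
Under a density proportional to $e^\Psi$, integration by parts gives
$$\mathbb E[LF+\nabla\Psi\cdot\nabla F]=0.\tag{4}$$
For symmetric $M=VM_*V^T$ we have $\partial_EM=[E,M]$, so $LM=-2k(M-\tau(M)I)$ by (3). If $M$ and a fixed symmetric $Y$ are traceless, (3) also gives
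$$L(MYM)=-4kMYM+2\big\{YM^2+M^2Y-2MYM+\operatorname{tr}(YM^2)I-2\operatorname{tr}(YM)M\big\}.\tag{5}$$

**2. Concentration** [16, Theorem 5.17]. Consider a function on $\prod_aSO(k_a)$ that is $1$-Lipschitz for $\|\cdot\|_F$. It deviates from its Haar mean by more than $t$ with probability at most $2\exp(-(\min_ak_a-2)t^2/24)$. Gaussian concentration gives the same scale for functions of $X$. Functions that are Lipschitz on an overwhelming event are handled by Lipschitz extension. The event $\{\|X\|\le\text{const}\}$ is overwhelming.

**3. Entropy.** The Ricci curvature of $SO(k)$ is $(k-2)/4$. Suppose the log-density of $\mathbb Q$ has Hessian $o(k)$. The Bakry–Émery criterion [1] gives
$$\mathrm{KL}(\mathbb P|\mathbb Q)\lesssim k^{-1}\,\mathbb E_{\mathbb P}\big|\nabla\log\tfrac{d\mathbb P}{d\mathbb Q}\big|^2.\tag{6}$$
If $F$ is $O(\sqrt k)$-Lipschitz, concentration and the variational formula for entropy give
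$$\mathbb E_{\mathbb P}(F-\mathbb E_{\rm Haar}F)^2\lesssim1+\mathrm{KL}(\mathbb P|\mathrm{Haar}).\tag{7}$$

**4. Asymptotic freeness** [6]. Let $M_1,\dots,M_4$ be bounded traceless functions of one Haar-conjugated symmetric $n\times n$ matrix, with joint fourth free cumulant $\kappa_4$. Let $A_1,\dots,A_4$ be bounded deterministic diagonal matrices. Up to $O(1/n)$, we have $\mathbb E\tau(M_1A_1M_2A_2)=\tau(M_1M_2)\tau(A_1)\tau(A_2)$ and
$$\begin{aligned}\mathbb E\tau(M_1A_1\cdots M_4A_4)={}&\kappa_4\textstyle\prod_i\tau(A_i)+\tau(M_1M_2)\tau(M_3M_4)\tau(A_1)\tau(A_3)\tau(A_2A_4)\\&+\tau(M_2M_3)\tau(M_1M_4)\tau(A_2)\tau(A_4)\tau(A_1A_3).\end{aligned}\tag{8}$$

**5. Functions of matrices.** For symmetric $A,B$, we have $\|h(A)-h(B)\|_F\le\operatorname{Lip}(h)\|A-B\|_F$.

### 4.2. Preliminary results

Let $\mathcal G=\prod_aSO(n_a)$ act block-diagonally, and put $\tau_a(A)=\operatorname{tr}(P_aA)/n_a$. Call a polynomially bounded map $A:\mathcal G\to\mathbb C^{n\times n}$ *regular* if:

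- $A(RV)=RA(V)R^T$ for every permutation matrix $R\in\mathcal G$;
- for every $\epsilon>0$, on an overwhelming event, $\|A\|\le n^\epsilon$ and $A$ is $n^\epsilon$-Lipschitz for $\|\cdot\|_F$.

Examples are $P_a$, $\Pi$, and $VM_*V^T$ with $\|M_*\|=O(1)$. Regularity is preserved by sums, products, transposition, Hadamard products and $A\mapsto\check A$. The estimates below are uniform over uniformly regular families.

**Lemma 1.** *Let $A,B$ be regular.*

*(a) All entries of $A-\sum_a\tau_a(A)P_a$ are $O_\prec(n^{-1/2})$. In particular $\|\Pi\operatorname{diag}A\|\prec1$.*

*(b) $A\odot B=\sum_a\tau_a(A)\tau_a(B)P_a+UTU^T+O_\prec(n^{-1/2})$ for a $c\times c$ matrix $T$ with $\|T\|\prec1$.*

The next two lemmas concern Assumption 2. Put $v=\tau(\Delta^2)\asymp p^{-1/2}$, $Z=\sqrt p\,\Sigma^{-1/2}X$ and $\Gamma=Z^TZ/n$.

**Lemma 2.** *Let $Y$ be symmetric and traceless with $\|Y\|=O(p)$. If $O$ has density proportional to $\exp\frac12\operatorname{tr}(\Delta_OY)$, then $\mathbb E\Delta_O=vY/p+o(v)$, uniformly in $Y$.*

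**Lemma 3.** *(a) On the support of $\mu$, $0\le\phi(x)\lesssim x$. The measure $\phi\mu$ has Stieltjes transform $s(\gamma-1-zs)$.*

*(b) For every $\epsilon>0$ there is a fixed finite linear combination $\Gamma_1$ of the matrices $S^j[S,\Gamma]S^k$ such that*
$$\limsup n^{-1}\mathbb E\|\Gamma-\phi(S)-\Gamma_1\|_F^2\le\epsilon .$$

The proofs are in Appendix A. The formula in Lemma 3(a) is due to [14].

## 5. Proof of the main results

### 5.1. Reduction to a rotated deterministic matrix

Write $f(S)-\sum_a\tau_a(f(S))P_a=\hat\sigma M$ with $\hat\sigma\geq0$ and $\tau(M^2)=1$. Put $N_b=MP_bM$.

Let $X'$ be built from the same Gaussian variables as $X$, with $C^\circ$ in place of every $C_a$. The Powers–Størmer inequality gives
$$\|C_a^{1/2}-(C^\circ)^{1/2}\|_F^2\le\operatorname{tr}|C_a^\circ|=O(p^{1-\epsilon_0/2}).$$
Hence $\|f(S)-f(X'^TX')\|_F\prec n^{1/2-\epsilon_0/4}$. The matrix $X'^TX'$ is orthogonally invariant, so tools 2 and 4 apply to it. With $\delta=\epsilon_0/5$, we obtain on an overwhelming event that $\hat\sigma=\sigma+o(1)$ and
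$$\begin{gathered}\|M\|=O(1),\qquad\tau_a(M)=0,\qquad\tau_a(N_b)=c_b+O(n^{-\delta}),\\ \tau_a(N_bP_aN_{b'})=c_bc_{b'}(1+\kappa c_a)+c_ac_b\delta_{b=b'}+o(1).\end{gathered}\tag{9}$$

The law of $S$ and the quantities in (9) are invariant under conjugation by $\mathcal G$. In Sections 5.2–5.4 we therefore take $M=VM_*V^T$, with $V$ Haar on $\mathcal G$ and $M_*$ deterministic satisfying (9). The probability bounds are overwhelming and uniform in $M_*$. Almost sure statements then follow from the Borel–Cantelli lemma.

We have $K_f=(\hat\sigma/\sigma)^2\,\Xi$ with $\Xi=\sqrt{n/2}\,\check M\odot\check M$. Define
$$W=\Pi\Xi\Pi,\qquad \mathcal B=\Pi\Xi U,\qquad Q(z)=(W-z)^{-1}.$$
Lemma 1(b) gives $\|W\|\prec1$. By Lemma 1(a), $W$ is $n^\epsilon$-Lipschitz on an overwhelming event. Thus $W$ is regular, and so is $h(W)$, uniformly over $|h|\le1$, $\operatorname{Lip}(h)\le1$.

### 5.2. An integration by parts formula for $W$

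Let $\partial_\alpha$ range over the derivatives $n_a^{-1/2}\partial_E$, where $E$ is a generator of the factor $SO(n_a)$. Put $\mathcal L=\sum_\alpha\partial_\alpha^2$.

Let $N$ be a symmetric polynomial in $M$ and the $P_a$. Then $\partial_EN=EN+(EN)^T$. For indices within one class, $\sum_EE_{ir}E_{ks}=\delta_{i=k}\delta_{r=s}-\delta_{i=s}\delta_{r=k}$. Therefore
$$\sum_\alpha\partial_\alpha M_{ij}\,\partial_\alpha N_{kl}=\sum_a\frac1{n_a}\sum_{(A,B)}\big(A_{il}B_{jk}+A_{ik}B_{jl}\big),\tag{10}$$
where $(A,B)$ ranges over
$$(P_a,MP_aN),\quad(MP_aN,P_a),\quad(P_aN,-MP_a),\quad(MP_a,-P_aN).$$

**Lemma 4.** *(a) $\mathcal E:=W+\frac14\mathcal LW=O_\prec(n^{-1/2})$.*

*(b) For regular $Y$, $\ \mathcal R[Y]:=\frac14\sum_\alpha\partial_\alpha W\,Y\,\partial_\alpha W=\tau(Y)\Pi+O_\prec(n^{-\delta})$.*

*Proof.* (a) Let $i\ne j$ lie in classes $a,b$. By (3), $\mathcal LM_{ij}=(-2+O(1/n))M_{ij}$. All entries of $M$ are $O_\prec(n^{-1/2})$, so (10) gives
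$$\mathcal L(M_{ij}^2)=-4M_{ij}^2+\tfrac2{n_a}[N_a]_{jj}+\tfrac2{n_b}[N_b]_{ii}+O_\prec(n^{-2}).$$
Extend the two middle terms to $i=j$, at a cost $O(1/n)$ in norm. The first depends on $i$ only through its class, and the second depends on $j$ only through its class. Both vanish after multiplication by $\Pi$ on each side. The remainder has norm $O_\prec(1/n)$, and multiplying by $\sqrt{n/2}$ proves (a).

(b) We may replace $Y$ by $\Pi Y\Pi$. Since $\partial_\alpha W=\sqrt{2n}\,\Pi(\check M\odot\partial_\alpha M)\Pi$, formula (10) with $N=M$ gives
$$\mathcal R[Y]=\sum_a\frac1{2c_a}\sum_{(A,B)}\Pi\Big(A\odot\big(\check M(B\odot Y)\check M\big)+T^{A,B}\Big)\Pi,$$
where $T^{A,B}_{il}=\sum_{j,k}\check M_{ij}A_{ik}Y_{jk}B_{jl}\check M_{kl}$.

We first show that the terms $T^{A,B}$ are negligible. For unit vectors $u,w$, with associated diagonal matrices $D_u,D_w$,
$$u^TT^{A,B}w=\sum_{j,k}[\check MD_uA]_{jk}\,Y_{jk}\,[BD_w\check M]_{jk}.$$
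By Cauchy–Schwarz, the terms $j\neq k$ contribute at most $\|\check M\|^2\|A\|\|B\|\max_{j\ne k}|Y_{jk}|\prec n^{-1/2}$. The terms $j=k$ form the matrix $(\check M\odot A)(Y-\check Y)(B\odot\check M)$. By Lemma 1(b), $\Pi(\check M\odot A)=O_\prec(n^{-1/2})$.

For the other terms, apply Lemma 1(b) twice. Up to $O_\prec(n^{-1/2})$ they equal
$$\sum_{b,b'}\tau_{b'}(A)\,\tau_b(B)\,\tau_b(Y)\,\tau_{b'}(\check MP_b\check M)\,P_{b'}\Pi ,$$
where $\tau_{b'}(\check MP_b\check M)=c_b+O_\prec(n^{-\delta})$ by (9). The last two pairs $(A,B)$ give zero because $\tau_b(M)=0$. After weighting and summing over $a$, each of the first two gives $\frac12\tau(Y)\Pi+O_\prec(n^{-\delta})$. $\square$

Since $\mathcal L$ is symmetric for the Haar measure, every smooth matrix function $F$ satisfies
$$\mathbb E\operatorname{tr}(WF)=\frac14\sum_\alpha\mathbb E\operatorname{tr}(\partial_\alpha W\,\partial_\alpha F)+\mathbb E\operatorname{tr}(\mathcal EF).\tag{11}$$

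### 5.3. Almost sure location of the eigenvalues of $W$

Let $m$ be the Stieltjes transform of $\mu_{sc}$, so that $m^2+zm+1=0$.

**Proposition 1.** *Almost surely, the spectral distribution of $W$ converges to $\mu_{sc}$ and $\|W\|\to2$.*

*Proof. Step 1: the semicircle law with a rate.* Let $\eta=\Im z\in(0,1]$ and $g=\mathbb E\tau(Q(z))$. Let $J$ be a fixed linear combination of the $P_a$. The matrix $\eta^2Q$ is regular. Take $F=QJ$ in (11), and use Lemma 4 and the concentration of $\tau(Q)$:
$$\tau(J)+(z+g)\,\mathbb E\tau(QJ)=O(n^{-\delta/2}\eta^{-3}).\tag{12}$$
For $J=I$, the left side is $(g-m)(g+z+m)$, and $\Im(g+z+m)\ge\eta$. Hence $g-m=O(n^{-\delta/2}\eta^{-4})$.

Let $h$ be $1$-Lipschitz and supported in $[-3,3]$. Convolution with the Poisson kernel at height $\eta$ changes $h$ by $O(\sqrt\eta)$ uniformly. Choose $\eta$ to be a small negative power of $n$. For some $\delta'\in(0,\delta)$ we then have, uniformly in $h$,
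$$\tau(h(W))=\int h\,d\mu_{sc}+O_\prec(n^{-\delta'}),\qquad\mathcal R[h(W)]=\Big(\int h\,d\mu_{sc}\Big)\Pi+O_\prec(n^{-\delta'}).\tag{13}$$

*Step 2: absence of outliers.* Fix $\epsilon\in(0,1)$. Choose smooth functions $\chi,\psi$ with values in $[0,1]$ such that:

- $\chi=1$ on $[-2,2]$ and $\chi=0$ outside $[-2-\epsilon,2+\epsilon]$;
- $\psi$ is nondecreasing, $\psi=0$ below $2+2\epsilon$, and $\psi=1$ above $2+3\epsilon$.

For $x\ge2+2\epsilon$ let $\chi_x(t)=\chi(t)/(x-t)$, and set $\chi_x=0$ otherwise. The expansion $\chi_x(t)=\sum_kx^{-k-1}t^k\chi(t)$ converges geometrically in Lipschitz norm. Its terms with $k>n$ are exponentially small, and (13) applies to the others. Thus
$$\sup_{x\ge2+2\epsilon}\big\|\mathcal R[\chi_x(W)]+m(x)\Pi\big\|\prec n^{-\delta'},\qquad\|\mathcal R[I-\chi(W)]\|\prec n^{-\delta'}.\tag{14}$$

Fix an integer $q\ge2$. Let $(\lambda_i,u_i)$ be the eigenpairs of $W$, and put $w_{ij}=\frac14\sum_\alpha(u_i^T\partial_\alpha Wu_j)^2$. These weights are symmetric and nonnegative, and $\sum_jw_{ij}h(\lambda_j)=u_i^T\mathcal R[h(W)]u_i$. For $F=\psi^q(W)$, the differentiation formula for matrix functions gives
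$$\frac14\sum_\alpha\operatorname{tr}(\partial_\alpha W\partial_\alpha F)=\sum_{i,j}w_{ij}\frac{\psi^q(\lambda_i)-\psi^q(\lambda_j)}{\lambda_i-\lambda_j},\tag{15}$$
with the derivative in place of the quotient when $\lambda_i=\lambda_j$. For $x\ge t$, we split $1=\chi(t)+(1-\chi(t))$ and get
$$\frac{\psi^q(x)-\psi^q(t)}{x-t}\le\psi^q(x)\chi_x(t)+q\|\psi'\|_\infty\,\psi^{q-1}(x)(1-\chi(t)).$$
The right side is nonnegative for all $x,t$. By symmetry and (14), the sum (15) is therefore at most
$$-2\sum_im(\lambda_i)\psi^q(\lambda_i)+O_\prec(n^{-\delta'})\operatorname{tr}\psi^{q-1}(W).$$

On the support of $\psi$ we have $x+2m(x)=\sqrt{x^2-4}\ge\sqrt\epsilon$. Also $|\operatorname{tr}(\mathcal EF)|\le\|\mathcal E\|\operatorname{tr}\psi^{q-1}(W)$. Hence (11) yields, for every $k$ and all large $n$,
$$\mathbb E\operatorname{tr}\psi^q(W)\le n^{-\delta'/2}\,\mathbb E\operatorname{tr}\psi^{q-1}(W)+n^{-k}.$$
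Start from $\operatorname{tr}\psi(W)\le n$ and iterate a fixed number of times. This makes $\mathbb E\operatorname{tr}\psi^q(W)$ smaller than any prescribed negative power of $n$. So $\{\lambda_{\max}(W)\le2+3\epsilon\}$ is overwhelming. The same argument applies to $-W$. $\square$

### 5.4. Bilinear forms in the border vectors

**Proposition 2.** *Let $J=P_a-c_aI$. Almost surely, $\|\mathcal B\|=O(1)$ and, locally uniformly off $[-2,2]$,*
$$\mathcal B^TQ(z)\mathcal B\to m(z)(I+\kappa ee^T),\qquad\mathcal B^TQ(z_1)JQ(z_2)\mathcal B\to0 .$$

*Proof.* We have $[\Xi U]_{ib}=(2c_b)^{-1/2}[N_b]_{ii}+O_\prec(1/n)$. So, up to $O_\prec(n^{-1/2})$ in norm, column $b$ of $\mathcal B$ is $\xi_b=(2c_b)^{-1/2}\Pi\operatorname{diag}N_b$.

Consider vectors $\xi=\Pi\operatorname{diag}N$ and $\xi'=\Pi\operatorname{diag}N'$, with $N,N'$ as in (10). They are $O(1)$-Lipschitz and have norm $O_\prec(1)$. Hence $\xi^TY\xi'$ is within $O_\prec(n^{-1/2})$ of its mean for every regular $Y$.

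For $u$ uniform on the unit sphere of $\mathbb R^k$ and symmetric $A,A'$, we have $\operatorname{Cov}(u^TAu,u^TA'u)=\frac2{k+2}(\tau(AA')-\tau(A)\tau(A'))$. With (9), this gives
$$\xi_b^TP_a\xi_{b'}\to c_a\big(\delta_{b=b'}+\kappa\sqrt{c_bc_{b'}}\big).\tag{16}$$

By (10) with $k=l$, the vector $\sum_\alpha\partial_\alpha W\,Y\operatorname{diag}(\partial_\alpha N)$ is a bounded linear combination of the vectors
$$n^{-1/2}\,\Pi\operatorname{diag}\big(\check M(B\odot\Pi Y)A^T\big).$$
These have norm $O_\prec(n^{-1/2})$ by Lemma 1(a). So when $F=Y\xi'\xi^T$ in (11), the derivatives of $\xi$ and $\xi'$ are negligible:
$$\mathbb E\,\xi^TWY\xi'=\frac14\sum_\alpha\mathbb E\,\xi^T\partial_\alpha W\,\partial_\alpha Y\,\xi'+o(1).$$
For $Y=Q(z)$ with $\Im z>0$, Lemma 4 turns this into $\xi^TQ\xi'=m\,\xi^T\xi'+o(1)$. With (16), the first limit follows.

Now take $Y=Q_1JQ_2$, where $Q_i=Q(z_i)$ and $z_1\ne z_2$. We obtain
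$$\xi^TJQ_2\xi'+(z_1+m(z_1))\,\xi^TY\xi'=-\tau(Y)\,\xi^TQ_2\xi'+o(1).$$
The resolvent identity and (12) give $\tau(Y)\to0$. The vector $J\xi_b$ is of the form considered above, so $\xi_b^TJQ_2\xi_{b'}=m(z_2)\xi_b^TJ\xi_{b'}+o(1)\to0$ by (16). This proves the second limit. Proposition 1 and Vitali's theorem make both limits locally uniform. $\square$

### 5.5. Concluding: proof of Theorems 1 and 2

Propositions 1 and 2 are unaffected by the factor $(\hat\sigma/\sigma)^2\to1$, which we now absorb into $W$ and $\mathcal B$. The entries of $U^TK_fU$ are $O(1)$-Lipschitz in $X$ on $\{\|X\|\le\text{const}\}$, so
$$U^TK_fU=\Theta+O_\prec(n^{-1/2}).\tag{17}$$
Exchangeability within classes gives $\mathbb EK_f=U\Theta U^T+O(n^{-1/2})$, and (9) gives $\Theta=\sqrt{n/2}\,(ee^T+o(1))$.

*Proof of Theorem 1.* Up to $o(1)$, $\Phi_f=W+\mathcal BU^T+U\mathcal B^T$. This is a bounded finite-rank perturbation of $W$, so the semicircle law holds. By the Schur complement formula, its eigenvalues away from $[-2,2]$ are, with multiplicity, the zeros of
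$$\det\big(-z-\mathcal B^TQ(z)\mathcal B\big)\to m^{-c}(1-\kappa m^2).$$
The function $m$ maps $\mathbb C\setminus[-2,2]$ conformally onto the punctured unit disc, with inverse $-m-1/m$. Also $\kappa\ge-1$. So the limit has no zero if $\kappa\le1$, and has two simple zeros $\pm(\kappa^{1/2}+\kappa^{-1/2})$ otherwise. Hurwitz's theorem concludes. $\square$

*Proof of Theorem 2.* Write $\Theta=\ell\,\tilde e\tilde e^T+\mathcal T_p$, where $\ell\sim\sqrt{n/2}$ and the unit vector $\tilde e$ tends to $e$. Note that $\mathcal Te=0$. The matrix $K_f-\ell U\tilde e\tilde e^TU^T$ is bounded. Hence exactly one eigenvalue of $K_f$ is unbounded, and it equals $\ell+O(1)$.

The Schur complement is now
$$\mathcal H(z)=U^TK_fU-z-\mathcal B^TQ\mathcal B=\ell\,\tilde e\tilde e^T+\mathcal T+m^{-1}I-\kappa m\,ee^T+o(1).$$
Block inversion along $\tilde e$ and its orthogonal complement gives
$$\ell^{-1}\det\mathcal H\to\det\big((\mathcal T+m^{-1})|_{e^\perp}\big),\qquad U^T(K_f-z)^{-1}U=\mathcal H^{-1}\to(I-ee^T)(\mathcal T+m^{-1})^{-1}.$$
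The function $\nu+1/m$ vanishes off $[-2,2]$ only if $|\nu|>1$, and then has a simple zero at $\nu+1/\nu$. Hurwitz's theorem gives part 1.

At this zero, $(\nu+1/m)^{-1}$ has residue $-(1-\nu^{-2})$. Cauchy's formula gives the first limit of part 2. The number of terms in that limit equals the rank of $\mathcal P_\nu$. Therefore $\hat u_k^TUU^T\hat u_l\to(1-\nu_k^{-2})\delta_{k=l}$, that is, $\hat u_k^T\Pi\hat u_l\to\nu_k^{-2}\delta_{k=l}$.

If $\hat\lambda_k$ is the eigenvalue of $\hat u_k$, then $\Pi\hat u_k=-Q(\hat\lambda_k)\mathcal BU^T\hat u_k$. Proposition 2 gives $\hat u_k^T\Pi(P_a-c_aI)\Pi\hat u_l\to0$, and the second limit follows.

For part 3, every eigenpair $(\lambda,u)$ satisfies $\|U^Tu\|^2\le\eta\,\Im\operatorname{tr}\mathcal H(\lambda+i\eta)^{-1}$. For fixed real $\nu$, we have $|\nu+1/m(\lambda+i\eta)|^{-1}=O(\eta^{-1/2})$ uniformly in $\lambda\in[-2,2]$. Let $n\to\infty$ and then $\eta\to0$. $\square$

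## Appendix A. Proof of the preliminary results

### A.1. Proof of Lemma 1

(a) Each entry of $A$ is within $O_\prec(n^{-1/2})$ of its mean. The matrix $\mathbb EA$ commutes with the even permutations of each class, so $\mathbb EA=\sum_a\zeta_aP_a+UTU^T$. Since $\|\mathbb EA\|\prec1$, we have $|\zeta_a|+\|T\|\prec1$. The entries of $UTU^T$ are then $O_\prec(1/n)$, and (a) follows.

(b) The diagonal of $A\odot B$ is given by (a). Let $N=\check A\odot\check B$, and treat its real and imaginary parts separately. By (a), $N$ is $n^{\epsilon-1/2}$-Lipschitz on an overwhelming event.

Take a $1/4$-net of the unit sphere with at most $9^n$ points. For each pair $u,w$ in the net, extend $u^TNw$ from that event to $\mathcal G$ with the same Lipschitz constant. Its values at independent points $V,V'$ differ by more than a large constant times $n^{\epsilon-1/2}$ with probability at most $e^{-10n}$.

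A union bound gives $\|N(V)-N(V')\|\prec n^{-1/2}$. Averaging over $V'$ gives $N=\mathbb EN+O_\prec(n^{-1/2})$. Finally, the off-diagonal entries of $\mathbb EN$ are $O_\prec(1/n)$ and depend only on the classes. So $\mathbb EN=UTU^T+O_\prec(1/n)$ with $\|T\|\prec1$. $\square$

### A.2. Proof of Lemma 2

Write $\Delta$ for $\Delta_O$, and put $\Psi=\frac12\operatorname{tr}(\Delta Y)$ and $b=\|\mathbb E\Delta^2\|$. By (3), $\sum_EE\,\partial_E\Psi=[Y,\Delta]$. So (4) with $F=\Delta$ reads
$$2p\,\mathbb E\Delta=\mathbb E\big[Y\Delta^2+\Delta^2Y-2\Delta Y\Delta\big].\tag{18}$$
It suffices to show that $\mathbb E\Delta^2=vI+o(v)$ and $\mathbb E\Delta Y\Delta=o(pv)$.

For any random matrix $A$, Cauchy–Schwarz gives $\|\mathbb E\Delta A\Delta\|\le b\sup\|A\|$. Hence a word with three letters $\Delta$ and $k$ letters $Y$ has expectation $o(bp^k)$. Applying (4) to $F=\Delta^2$ gives $2p(\mathbb E\Delta^2-vI)=o(bp)$. Thus $b\le2v$ for large $p$, and the first claim holds.

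Next, $|\nabla\Psi|^2=\frac12\|[Y,\Delta]\|_F^2=O(p^3v)$. Applying (4) to $F=\Psi^2$ gives $2p\,\mathbb E\Psi^2=\mathbb E(1+\Psi)|\nabla\Psi|^2$. It follows that $(\mathbb E\Psi^2)^{1/2}=O(p^2v)$, and so
$$\|\mathbb E\Psi\Delta\|\le(b\,\mathbb E\Psi^2)^{1/2}=o(p^2v).$$
Since $Y$ is traceless, the first claim gives $\operatorname{tr}(Y\mathbb E\Delta^2)=o(p^2v)$. Now apply (4) and (5) to $F=\Delta Y\Delta$. All terms other than $4p\,\mathbb E\Delta Y\Delta$ are $o(p^2v)$, which proves the second claim. $\square$

### A.3. Proof of Lemma 3

Replacing $\Delta$ by $0$ changes $S$ and $\Gamma$ by $o(1)$ in norm. We may therefore assume that $Z$ is standard Gaussian.

Let $\mathfrak d_{ji}$ be the derivative in the direction $Ze_je_i^T$. For a matrix function $F$, Gaussian integration by parts gives
$$\mathbb E\tau(\Gamma F)=\gamma\,\mathbb E\tau(F)+n^{-2}\sum_{i,j}\mathbb E\,\mathfrak d_{ji}F_{ji}.$$
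For $N\in\{S,\Gamma\}$ we have $\mathfrak d_{ji}N=Ne_je_i^T+e_ie_j^TN$. So, for bounded $A,B$,
$$n^{-2}\sum_{i,j}[A(\mathfrak d_{ji}N)B]_{ji}=\tau(AN)\tau(B)+O(\|N\|/n).$$
Let $G_i=(S-z_i)^{-1}$ and $s_i=s(z_i)$, with $z_i$ non-real. Take $F=G_1$, and then $F=G_1\Gamma G_2$. Normalized traces concentrate, so almost surely
$$\tau(\Gamma G_1)\to s_1(\gamma-1-z_1s_1),\tag{19}$$
$$\tau(\Gamma G_1\Gamma G_2)=(\gamma-1-z_1s_1-z_2s_2)\,\tau(\Gamma G_1G_2)+o(1).\tag{20}$$
In (20), two terms $\pm s_2\tau(\Gamma G_1)$ have cancelled.

Work in an eigenbasis of $S$, with eigenvalues $\lambda_k$. By (19), the measure $n^{-1}\sum_k\Gamma_{kk}\delta_{\lambda_k}$ converges. Since $0\preceq\Gamma\preceq\gamma\|\Sigma^{-1}\|S$, its limit is dominated by a multiple of $x\,\mu(dx)$. By Stieltjes inversion, its density away from $0$ is $\phi\varrho$. This proves (a).

By (20), the measure $n^{-1}\sum_{k,l}\Gamma_{kl}^2\delta_{(\lambda_k,\lambda_l)}$ converges to a compactly supported measure $\varpi$. For $z=u+i\eta$ and $\phi_\eta(u)=\gamma-1-2\Re(zs(z))$,
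$$\int\frac{\varpi(dx,dx')}{(x-z)(x'-\bar z)}=\phi_\eta(u)\int\frac{\phi(x)\mu(dx)}{|x-z|^2}.$$
The function $zs(z)$ is bounded on $\mathbb C^+$. This is clear when $|z|$ is large, or when both $|z|$ and $|s|$ are bounded, and it follows from (1) when $|s|$ is large.

Multiply the last identity by $\eta/\pi$ and integrate over $u$. The Poisson formula gives
$$\int\frac{2i\eta}{x'-x+2i\eta}\,d\varpi=\int\phi_{2\eta}\,\phi\,d\mu .$$
As $\eta\to0$, dominated convergence yields $\varpi(\{x=x'\})=\int\phi^2d\mu$.

Let $\varpi_0$ be the limit of the analogous measure for $\Gamma-\phi(S)$. By (a), it equals $\varpi$ minus the measure $\phi^2\mu$ placed on the diagonal. Thus $\varpi_0$ gives no mass to the diagonal. There is therefore a polynomial $q=\sum q_{jk}x^jx'^k$ with
$$\int\big(1-(x-x')q(x,x')\big)^2d\varpi_0\le\epsilon .$$
Since $[S,\phi(S)]=0$, the matrix $\Gamma_1=\sum q_{jk}S^j[S,\Gamma]S^k$ satisfies (b). $\square$

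## Appendix B. Proofs of Theorem 3, Theorem 4 and Corollary 1

Let $D$ be the diagonal matrix with diagonal $y$, and write $S=V\Lambda V^T$. Let $\mathcal Z_y(S)$ be the density of the law of $S$ given $y$, averaged over $O$, with respect to its law for $\Delta=0$.

Given $\Lambda$, we may take $V\in SO(n)$ to have density proportional to $\mathcal Z_y$. The law of $\Lambda$ does not depend on $y$. Gradients below are in $V$. For bounded $f$, put
$$M_f=f(S)-\tau(f(S))I,\qquad F_y^f=\operatorname{tr}(DM_fDM_f),\qquad\beta=\frac{vn^2}{4p}\asymp\sqrt n .$$

### B.1. The score of the Gram matrix

**Proposition 3.** $\ \mathbb E\,|\nabla\log\mathcal Z_y-\beta\nabla F_y^\phi|^2=o(n^2)$.

*Proof.* Given $O$, the likelihood ratio of $X$ is a constant times $e^\Psi$, where $\Psi=\frac12\operatorname{tr}(\Delta_OZDZ^T)$. The null law is invariant under $X\mapsto Xe^{-tE}$, which sends $S$ to $e^{tE}Se^{-tE}$. Hence
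$$\partial_E\log\mathcal Z_y=-\tfrac12\operatorname{tr}\big(\mathbb E[Z^T\Delta_OZ\,|\,S]\,[E,D]\big),\qquad\partial_EF_y^\phi=-2\operatorname{tr}\big(\phi(S)D\phi(S)[E,D]\big).$$

On an overwhelming event, $\|ZDZ^T\|=O(p)$ and $\tau(ZDZ^T)=o(p)$. Lemma 2, applied to the traceless part of $ZDZ^T$, gives
$$Z^T\mathbb E[\Delta_O|X]Z=4\beta\,\Gamma D\Gamma+o(\sqrt n).$$
It remains to prove that
$$\mathbb E\big\|\mathbb E[\Gamma D\Gamma|S]-\phi(S)D\phi(S)\big\|_F^2=o(n).\tag{21}$$

We integrate by parts along the *left* rotations $X\mapsto e^{tE}X$, which preserve $S$ and Lebesgue measure. Call these derivatives $\partial'_E$. Given $O$, the density of $X$ is proportional to $\exp(-\frac p2\operatorname{tr}(\Sigma^{-1}XX^T)+\Psi)$. Also $\partial_E'(X^TEX)=0$. Apply integration by parts to $X^TEXN$, for a matrix function $N$, and sum over $E$ using (3):
$$n\,\mathbb E\big[[S,\Gamma]N\,\big|\,S\big]=-\mathbb E\Big[\sum_EX^TEX\,\partial'_EN+X^T\Big(\sum_EE\,\partial'_E\Psi\Big)XN\,\Big|\,S\Big].\tag{22}$$
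Here $\|\sum_EE\,\partial_E'\Psi\|\lesssim p\|\Delta\|\|X\|^2$, and $\|\Delta\|\to0$.

For $N=S^k$ we have $\partial'_EN=0$. For $N=S^kD\Gamma$, we use $\partial_E'\Gamma=\gamma X^T[\Sigma^{-1},E]X$ and (3) to get
$$\sum_EX^TEX\,\partial'_EN=\operatorname{tr}(S^kDS)\,\Gamma-\operatorname{tr}(S^kD\Gamma)\,S+O_\prec(1).$$
Both traces are $o(n)$. Indeed, for $\Delta=0$ they have mean zero by exchangeability and they concentrate, while $\Delta$ changes $S$ and $\Gamma$ by $o(1)$.

So for both choices of $N$, (22) shows that all moments of $\|\mathbb E[[S,\Gamma]N|S]\|$ tend to zero. Now write
$$\Gamma D\Gamma-\phi(S)D\phi(S)=(\Gamma-\phi(S))D\Gamma+\phi(S)D(\Gamma-\phi(S)).$$
Replace $\Gamma-\phi(S)$ by the matrix $\Gamma_1$ of Lemma 3(b). The conditional expectations of the resulting terms tend to zero. The replacement costs $O(\epsilon n)$ in mean squared Frobenius norm. Since $\epsilon$ is arbitrary, (21) follows. $\square$

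### B.2. Expectations under tilted Haar measures

**Lemma 5.** *Let $f,g$ be bounded, and let $y,y'$ be balanced with overlap $\rho=y^Ty'/n$. Suppose that, given $\Lambda$, $V$ has density proportional to $e^{\Psi}$, where $\mathbb E|\nabla\Psi|^2=O(n^2)$. Then*
$$\mathbb E(\operatorname{tr}Df(S))^2=O(n),\qquad 4n\,\mathbb EF_y^f=\mathbb E\,\nabla F_y^f\cdot\nabla\Psi+O(n),$$
$$\mathbb E\,\nabla F_y^f\cdot\nabla F_{y'}^g=16n\rho^2\,\mathbb E\big[\tau(M_fM_g)^2\big]+O(\sqrt n).$$

*Proof.* By (6), the mean relative entropy with respect to Haar measure is $O(n)$. Since $\operatorname{tr}Df(S)$ has Haar mean zero, (7) gives the first bound. By (5),
$$LF_y^f=-4nF_y^f-4(\operatorname{tr}DM_f)^2+O(n),$$
and (4) gives the second. By (3), with $D'$ associated with $y'$,
$$\nabla F_y^f\cdot\nabla F_{y'}^g=8\operatorname{tr}\big([M_f,DM_fD]\,[M_g,D'M_gD']^T\big).$$
By (8), its Haar mean is $16n\rho^2\tau(M_fM_g)^2+O(1)$. It is $O(\sqrt n)$-Lipschitz, so (7) concludes. $\square$

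### B.3. Proof of Theorem 3

We may truncate $f$ far from the support of $\mu$ and assume that it is bounded. Assumption 1 holds for every $O$, with $\sigma^2=\operatorname{Var}_\mu f$. The matrix $X$ is Lipschitz in $O$, so the argument for (17) shows that $\Theta$ is within $O_\prec(n^{-1/2})$ of its average over $O$. We compute this average.

Since $|\nabla F_y^f|=O(\sqrt n)$, Proposition 3 and Lemma 5 give
$$\mathbb EF_y^f=4\beta\operatorname{Cov}_\mu(f,\phi)^2+o(\sqrt n),\qquad\mathbb E\operatorname{tr}(DM_f^2)=O(\sqrt n).$$
By Lemma 1(a), $\sum_i[M_f]_{ii}^2=(\operatorname{tr}DM_f)^2/n+O_\prec(1)$. This has mean $O(n^\epsilon)$, so deleting the diagonal is harmless. With $e'=(1,-1)^T/\sqrt2$, we obtain
$$e'^T\Theta e'=\frac{\mathbb EF_y^f}{\sigma^2\sqrt{2n}}+o(1)\to\nu_f,\qquad e'^T\Theta e=O(1),\qquad e^T\Theta e\to\infty.$$
Thus $\mathcal T=\nu_fe'e'^T$. Since $Ue'=y/\sqrt n$, Theorem 2 gives the overlap. $\square$

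### B.4. Proof of Theorem 4

Part 1 follows from Theorem 3.

For part 2, let $\mathbb P$ be the joint law of $(y,\Lambda,V)$. Define $\mathbb Q$ by keeping the law of $(y,\Lambda)$ and giving $V$ the density $\tilde{\mathcal Z}_y$ proportional to $\exp(\beta F_y^\phi)$. The Hessian of $\beta F_y^\phi$ is $O(\sqrt n)$. So (6) and Proposition 3 give
$$\mathrm{KL}(\mathbb P|\mathbb Q)=o(n).\tag{23}$$

Fix $\Lambda$ and put $\varsigma=\tau(M_\phi^2)$. Apply Lemma 5 with $\Psi=tF_y^\phi$ and with $\Psi=t(F_y^\phi+F_{y'}^\phi)$, and integrate over $t\in[0,\beta]$. Uniformly in $\Lambda,y,y'$,
$$\log\mathbb E_{\rm Haar}e^{\beta F_y^\phi}=2\beta^2\varsigma^2+O(\sqrt n),\qquad\log\mathbb E_{\rm Haar}e^{\beta(F_y^\phi+F_{y'}^\phi)}=4\beta^2\varsigma^2(1+\rho^2)+O(\sqrt n).$$
On a set $\mathcal A_0$ of spectra whose probability tends to one, $4\beta^2\varsigma^2=n\nu_*^2/2+o(n)$. On that set,
$$\mathbb E_{\rm Haar}\tilde{\mathcal Z}_y\tilde{\mathcal Z}_{y'}=\exp\big(n\nu_*^2\rho^2/2+o(n)\big).\tag{24}$$

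Fix $\epsilon>0$ and let $\mathcal A=\mathcal A_0\cap\{\hat y^Ty\ge\epsilon\sqrt n\}$. For nonnegative weights $w_y$ supported on $\{y:\hat y^Ty\ge\epsilon\sqrt n\}$,
$$\epsilon^2\Big(\sum_yw_y\Big)^2\le\frac1n\Big\|\sum_yw_yy\Big\|^2\le\frac{\epsilon^2}2\Big(\sum_yw_y\Big)^2+\sum_{y,y':\,\rho\ge\epsilon^2/2}w_yw_{y'}.$$
Apply this with $w_y$ equal to $\tilde{\mathcal Z}_y\delta_{\mathcal A}$ times the prior probability of $y$. Cauchy–Schwarz and (24) give
$$\mathbb Q(\mathcal A)^2\le\frac2{\epsilon^2}\,\mathbb E_{y,y'}\Big[\delta_{\rho\ge\epsilon^2/2}\,e^{n\nu_*^2\rho^2/2+o(n)}\Big].$$

For independent balanced labellings, the overlap takes the value $\rho$ with probability
$$\binom{n/2}{n(1+\rho)/4}^2\Big/\binom n{n/2}\le(n+1)\,e^{-n(\rho^2/2+\rho^4/12)}.$$
Since $\nu_*\le1$, we get $\mathbb Q(\mathcal A)\le e^{-c'n}$ for large $n$, with $c'>0$ depending only on $\epsilon$. By (23),
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}\to0 .$$
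The same holds for $-\hat y$. The bound is uniform over estimators, so it covers randomized ones. $\square$

### B.5. Proof of Corollary 1

The computation of (2) parallels that of the free Fisher information [20]. Let $a=\mu(\{0\})$ and $w(z)=zs(z)+\frac12$. The function $w$ is bounded and analytic on $\mathbb C^+$, with $w(\infty)=-\frac12$ and $w(i\eta)\to\frac12-a$ as $\eta\to0$. For $x\ne0$ in the support of $\mu$,
$$w(x)=-\tfrac12(\phi(x)-\gamma)+i\pi x\varrho(x).$$
We have $w(z)^3+\frac18=\frac1\pi\int\frac{\Im (w(x)^3)}{x-z}dx$ and $|\Im(w(x)^3)|\lesssim x\varrho(x)$. Letting $z=i\eta\to0$ gives
$$\big(\tfrac12-a\big)^3+\tfrac18=\tfrac34\int(\phi-\gamma)^2\varrho\,dx-\pi^2\int x^2\varrho^3dx .$$
By Lemma 3(a), $\int\phi\,d\mu=\gamma$. The atom contributes $a\gamma^2=a(1-a)^2$ to $\operatorname{Var}_\mu\phi$, and adding it gives (2).

Expanding the Stieltjes transform of Lemma 3(a) and equation (1) at infinity gives
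$$\operatorname{Cov}_\mu(x,\phi)=h_1,\qquad\operatorname{Cov}_\mu(x^2,\phi)=2h_1^2+c_0h_2,$$
$$\operatorname{Var}_\mu x=c_0h_2,\qquad\operatorname{Cov}_\mu(x^2,x)=c_0^2h_3+2c_0h_1h_2 .$$
The value of $\nu_f$ for $f(x)=x$ follows. If $\mathcal I(H)=h_1^2/h_2$, then $\phi$ is affine $\mu$-almost everywhere. The four identities then force $h_1h_3=h_2^2$, so $H$ is a point mass. Conversely, if $H=\delta_t$, then (1) gives $\phi(x)=\gamma x/t$ and $\mathcal I(H)=1$.

Finally, let $H$ have density $1/(\ell t)$ on $[1,e^\ell]$. Then $h_1^2/h_2\le2/\ell$, and (1) becomes
$$1+zs=\frac\gamma\ell\log\frac{1+c_0e^\ell s}{1+c_0s}.$$
Taking imaginary parts gives $x\varrho(x)\le\gamma/\ell$. The integral in (2) is therefore at most $\gamma^2/\ell^2$. Letting $\ell\to\infty$ gives both infima. $\square$

## References

[1] Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

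[2] Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory*, 64.

[3] Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227.

[4] Brubaker, S. C. and Vempala, S. (2008). Isotropic PCA and affine-invariant clustering. In *Proc. FOCS*.

[5] Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2.

[6] Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264.

[7] Couillet, R. and Benaych-Georges, F. (2016). Kernel spectral clustering of large dimensional data. *Electron. J. Stat.*, 10.

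[8] Cranston, C., Wang, Z., Kemp, T., and Mahoney, M. W. (2026). Eigen-spike emergence and quadratic equivalents for conjugate kernels on nonlinearly separable data. arXiv:2605.29669.

[9] Davis, D., Díaz, M., and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[10] Fan, Z. and Montanari, A. (2019). The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields*, 173.

[11] Huang, D. and Tropp, J. A. (2021). Nonlinear matrix concentration via semigroup methods. *Electron. J. Probab.*, 26.

[12] Kammoun, A. and Couillet, R. (2023). Covariance discriminative power of kernel clustering methods. *Electron. J. Stat.*, 17:291–390.

[13] Kogan, D., Nandy, S., and Huang, J. (2024). Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.

[14] Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 151.

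[15] Liao, Z. and Couillet, R. (2019). Inner-product kernels are asymptotically equivalent to binary discrete kernels. arXiv:1909.06788.

[16] Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

[17] Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 54.

[18] Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 54.

[19] Speicher, R. and Wendel, A. (2024). Entrywise application of non-linear functions on orthogonally invariant matrices. arXiv:2412.06943.

[20] Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.*, 155.

[21] Denoising rotationally invariant matrices beyond Gaussian noise. Preprint, arXiv:2612.43216.
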